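# A Counting Proof of Differential Privacy for Subsampled Net Neutrality Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Abba Legnazzi, Rottondi and Verticale gave an (ε, δ) privacy bound for a net neutrality test that samples tuples with probability β and suppresses clusters of fewer than k tuples. In their model the N measurements of a cluster are independent and identically distributed, and probabilities include the draw of the data.**

**For β ≤ 1/2 and N ≥ max{k, 2}, we derive their bound in a few lines by counting dropped tuples. The proof keeps their δ and gives ε = ln(N(1−β)), without their distribution-dependent correction term. The published statement does not restrict β, and in that generality it is false. We give counterexamples, and the same count yields a corrected bound for every 0 < β < 1.**

***Index Terms*—Differential Privacy; Network Neutrality; Subsampling**

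## I. Introduction

A user can test whether a provider throttles a service by comparing a throughput measurement with those of similar users. The result depends on other people's data, and so it may reveal who contributed to the database.

Abba Legnazzi, Rottondi and Verticale [1] limit this leakage by sampling the database and suppressing small clusters. Their Theorem 1 states that a cluster of N independent, identically distributed measurements, sampled at rate β, enjoys (ε, δ)-differential privacy with ε = ln(N(1−β) + 𝒦′) and an explicit δ. The term 𝒦′ is a ratio of Fourier integrals. Their argument expresses the answer probabilities through characteristic functions and compares two binomial mixtures term by term.

We use a symmetry instead. *Given that any one specified tuple was dropped, a sample of the database is distributed as a sample of the neighboring database.* Summing over the N tuples produces the factor N(1−β) and both privacy inequalities.

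Within the model of [1], this paper contributes: (1) a short proof of the published bound, strengthened by deleting 𝒦′, for β ≤ 1/2 and N ≥ max{k, 2}; (2) counterexamples to the published bound for β > 1/2, and a corrected bound for all 0 < β < 1. The range in (1) contains the rates of 1% to 10% recommended in [1]. We do not prove the unrestricted statement, because it is false.

Section II reviews earlier work and Section III fixes the model. Section IV states the results, Section V gives the counterexamples, and Section VI concludes. Appendix A contains the whole proof of the main theorem. Appendix B proves the supplementary results.

## II. Related Work

The mechanism and the theorem come from [1], whose appendix outlines a proof. An extended version appeared as [2]. Its full text was not available to us, so our comparisons and corrections refer to [1].

Li, Qardaji and Su [3] proved that sampling followed by data-independent generalization and suppression is differentially private. Their analysis and that of [1] use the ratio N(1−β)/(N−j) of two binomial probabilities. The mechanism in [3] releases generalized tuples, whereas the answer studied here depends on ungeneralized measurements.

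Privacy that draws on randomness in the data is studied in [4], [5], and together with subsampling in [6]. The guarantee of [1], and hence ours, is of this distributional kind.

Our counting identity is the standard size-biasing identity for a sum of indicators [7], and is a probabilistic form of the binomial ratio above. We do not claim it as new, and we prove it where it is used. Our contribution is to apply it to the whole sample and to observe that the δ of [1] already covers the two cases it leaves over.

## III. System Model

### A. Database Construction and Sanitization

The database X is divided into clusters by a fixed rule. Removing a tuple x_r affects only queries to its own cluster, so we consider that cluster alone. It has N ≥ k ≥ 1 tuples. As in the appendix of [1], their outcomes x_1, …, x_N are independent with a common, arbitrary density f.

Each tuple is kept independently with probability β, where 0 < β < 1. Let S and S⁻ be the multisets of outcomes kept from X and from X∖x_r. Their sizes Y and Z are binomial with parameters (N, β) and (N−1, β).

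We identify a query with its outcome q, and fix a tolerance σ > 0. A sample with fewer than k elements is suppressed and gives the answer 0 [1, Sec. V-B]. Any other sample gives 0 if its mean lies in [q−σ, q+σ], and 1 otherwise.

### B. Privacy Definition

Let P_b and P_b⁻ be the probabilities of answer b under X and X∖x_r. As in the analysis of [1], they are taken over both the outcomes and the sampling. Following Dwork and Roth [8, Def. 2.4], the reference that [1] gives for its privacy model, the system is *(ε, δ)-differentially private* if, for all q, r and b,

$$P_b\le e^{\epsilon}P_b^-+\delta\qquad\text{and}\qquad P_b^-\le e^{\epsilon}P_b+\delta. \tag{1}$$

The wording in [1] is in terms of the ratio bound

$$e^{-\epsilon}\le P_b/P_b^-\le e^{\epsilon}, \tag{2}$$

and its proof uses δ as a failure probability. We therefore also treat the stricter *ratio form*: under either database, the answers violating (2) have total probability at most δ.

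## IV. Privacy Evaluation

### A. Main Bound

Put λ = N(1−β), and let p_j be the probability that the mean of j independent outcomes lies in [q−σ, q+σ]. The parameters of [1, Theorem 1] are

$$\epsilon=\ln(\lambda+\mathcal K'),\qquad \mathcal K'=\frac{\beta\,p_N}{(N-1)\,p_{N-1}}, \tag{3}$$

$$\delta=\Pr[Y\ge k]\Pr[Z<k]+\Pr[Y<k]\Pr[Z\ge k]. \tag{4}$$

The two integrals in [1, Eq. (8)] are the inversion formulas for 2πp_N and 2πp_{N−1}, which gives (3). Equation (4) is [1, Eq. (3)], as specified at the end of the appendix of [1]. Since 𝒦′ is undefined for N = 1, assuming N ≥ 2 loses nothing.

**Theorem 1.** *Let β ≤ 1/2 and N ≥ max{k, 2}. For every density f, the system is (ln λ, δ)-differentially private, with δ given by (4). Since 𝒦′ ≥ 0, it is also private with the parameters (3) and (4) whenever 𝒦′ is defined.*

Thus the value ln(N(1−β)), which [1] offers as an approximation for large clusters, is a valid bound for every N ≥ max{k, 2}.

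The next result gives the ratio form. Section V-C shows that its condition N ≥ 4 is needed.

**Proposition 2.** *Let β ≤ 1/2 and N ≥ max{k, 4}. The ratio form holds with ε = ln λ and δ given by (4). If k ≤ N−2, it holds with δ = 0.*

### B. Arbitrary Sampling Rates

Fix a query, and let a_j(b) be the probability that a sample of j independent outcomes gives the answer b. With the convention 0/0 = 0, put

$$K=\beta\max_{b}\frac{a_N(b)}{a_{N-1}(b)}.$$

**Theorem 3.** *Let 0 < β < 1 and N ≥ max{k, 2}. Then (1) holds with*

$$e^{\epsilon}=\max\{\lambda,\ 1/(1-\beta)\}\quad\text{and with }\beta^N\text{ in place of }\delta.$$

*If K is finite, then for the given query (1) also holds with*

$$e^{\epsilon}=\max\{\lambda+K,\ 1/(1-\beta)\}\quad\text{and with }0\text{ in place of }\delta.$$

The term 1/(1−β) can be omitted when N(1−β)² ≥ 1. For N > k, the b = 0 term of K equals (N−1)𝒦′. This locates a slip in [1]: the last summand of its Eq. (7) leads to βp_N/p_{N−1}, without the divisor N−1 that appears in its Eq. (8).

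### C. The Correction Term

The theorem in [1] also asserts that 𝒦′ tends to zero. Theorem 1 makes this unnecessary for privacy, but the assertion is correct, and we prove it for completeness.

**Proposition 4.** *Fix f, q and σ, and suppose that p_n > 0 for some n (otherwise 𝒦′ is never defined). Then 𝒦′ is defined for all large N, and 𝒦′ = O(1/N).*

## V. Assessment of the Hypotheses

### A. The Published Bound Fails for Gaussian Data

Take N = 10, k = 1, β = 0.99 and Gaussian outcomes. The density of the mean of ten outcomes is at most √(10/9) times that of the mean of nine. Hence, for every q, (3) gives e^ε < 0.22, while δ ≤ 2·10⁻¹⁸. Summing the first inequality of (1) over b would give 1 ≤ e^ε + 2δ, which is false.

### B. The Threshold 1/2 Is Sharp

Fix any β > 1/2 and any k, and let N ≥ max{k+1, 4}. Let each outcome be B + U, where B is Bernoulli with parameter 1/N and U is independent and uniform on [0, N⁻²]. Choose

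$$[q-\sigma,\,q+\sigma]=\left[\tfrac1N,\ \tfrac1{N-1}+\tfrac1{N^2}\right].$$

Rescaling the example accommodates any prescribed σ.

Since 1/(N−1) + N⁻² < 1/(N−2) ≤ 2/N, the mean of j ≤ N outcomes lies in this interval exactly when j ∈ {N−1, N} and exactly one of the Bernoulli variables equals 1. Therefore

$$p_{N-1}=p_N=p:=(1-1/N)^{N-1}\ge 1/e.$$

For this query, (3) gives e^ε = λ + β/(N−1) ≤ N. Moreover,

$$P_0\ge\lambda\beta^{N-1}p+\beta^Np,\qquad P_0^-=\beta^{N-1}p+\Pr[Z<k].$$

We have δ ≤ 2 Pr[Z<k], and a union bound gives Pr[Z<k] ≤ N^{k−1}(1−β)^{N−k}. Hence

$$P_0-e^{\epsilon}P_0^--\delta\ \ge\ \frac{N-2}{N-1}\,p\,\beta^N-(N+2)N^{k-1}(1-\beta)^{N-k}.$$

The right side is positive for large N, because β > 1−β. So at every rate above 1/2, the published parameters violate (1) for some cluster size, density and query.

### C. The Ratio Form Needs Four Tuples

Take β = 1/2, k = 1 and N ∈ {2, 3}. Let an outcome lie in [q−σ, q+σ] with probability 1/5, and above q + 6σ otherwise. Then p_j = 5^{−j} for j ≤ 3, so P_0 = (3/5)^N and P_0⁻ = (3/5)^{N−1}.

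The ratio 5/3 exceeds the values e^ε = 1.1 and 1.55 given by (3) for N = 2 and 3. The corresponding probabilities P_0⁻ = 3/5 and 9/25 exceed δ = 1/2 and 5/16. Thus the ratio form fails for these clusters, although (1) holds.

## VI. Conclusion

For independent, identically distributed outcomes, β ≤ 1/2 and N ≥ max{k, 2}, the privacy bound of [1] follows from one counting identity and needs no correction term. At higher rates the published bound can fail, and the same identity supplies a valid replacement.

## Appendix A: Proof of Theorem 1

Let D = N − Y be the number of dropped tuples. Given that tuple j is dropped, S is a β-sample of N−1 independent outcomes, so it is distributed as S⁻. Summing over j, for any measurable set E of samples,

$$\mathbb E\big[D\,\mathbf 1\{S\in E\}\big]=\sum_{j=1}^N\Pr[\,j\text{ dropped},\ S\in E\,]=\lambda\Pr[S^-\in E]. \tag{5}$$

*First inequality.* We have D ≥ 1 unless every tuple is kept, so (5) gives

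$$P_b\le\lambda P_b^-+\beta^N.$$

By (4), δ is a weighted average of Pr[Y ≥ k] ≥ β^N and Pr[Y < k] ≥ (1−β)^N ≥ β^N. Hence β^N ≤ δ.

*Second inequality.* An unsuppressed sample has D ≤ N−1 ≤ N²/4 ≤ λ². So (5) gives

$$\Pr[S^-\text{ gives }b,\ Z\ge k]\le\lambda\Pr[S\text{ gives }b,\ Y\ge k].$$

For b = 1 this is the claim. For b = 0 we add the suppressed samples. The difference of the two terms of (4) is Pr[Z<k] − Pr[Y<k], and λ ≥ 1, so

$$\Pr[Z<k]\le\lambda\Pr[Y<k]+\delta.$$

Adding the last two displays gives P_0⁻ ≤ λP_0 + δ. ∎

## Appendix B: Proofs of the Supplementary Results

### Proof of Proposition 2

Since D ≤ N ≤ λ², identity (5) gives P_b⁻ ≤ λP_b. It also gives

$$\lambda P_b^--P_b=\mathbb E\big[(D-1)\mathbf 1\{S\text{ gives }b\}\big].$$

Condition on the outcomes. The only possible negative contribution is −β^N, from the full sample. Every subset of the tuples is sampled with probability at least β^N. So P_b ≤ λP_b⁻ follows if, whenever the full sample gives b, some sample with D ≥ 2 also gives b.

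*Case 1. b = 0:* Take the empty sample.

*Case 2. b = 1 and k ≤ N−2:* Drop the two smallest outcomes if the full mean exceeds q+σ, and the two largest if it is below q−σ. The mean stays outside the interval.

*Case 3. b = 1 and k ≥ N−1:* This answer may violate (2), but under either database its probability is at most Pr[Y ≥ k] ≤ (N+1)2^{−N} ≤ 1/2. As δ is a weighted average of Pr[Y ≥ k] and its complement, Pr[Y ≥ k] ≤ δ. ∎

### Proof of Theorem 3

Identity (5) holds for every β. Together with **1**{D ≥ 1} ≤ D ≤ N, it gives

$$(1-\beta)P_b^-\le P_b\le\lambda P_b^-+\beta^Na_N(b).$$

The last term is at most β^N. It is also at most KP_b⁻, because P_b⁻ ≥ β^{N−1}a_{N−1}(b). ∎

### Proof of Proposition 4

Translate so that q = 0, and let T_j = x_1 + … + x_j. Throughout, N is sufficiently large. We show that p_N > 0 and that p_N/p_{N−1} is bounded.

Since T_n has a density, α = Pr[|T_n| ≤ τn] is positive for some 0 < τ < σ. Choose L with Pr[|x_1| ≤ L] ≥ 1/2. Split the N outcomes into blocks of n and fewer than n leftovers. With probability at least (α/2)^N, every block sum has absolute value at most τn and every leftover at most L. In that event |T_N| ≤ τN + nL ≤ σN. Hence p_N ≥ (α/2)^N.

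Choose u < v such that Pr[x_1 < u] and Pr[x_1 > v] are positive, with sum η satisfying 2√η < α/2. The probability that more than half of the outcomes lie outside [u, v] is at most 2^N η^{N/2} ≤ p_N/2. By symmetry among the indices, for any fixed m,

$$\Pr\big[\,|T_N|\le\sigma N,\ x_1,\dots,x_m\in[u,v]\,\big]\ge 3^{-m}p_N/2.$$

So W = x_{m+1} + … + x_N lies in J = [−σN − mv, σN − mu] with probability at least 3^{−m}p_N/2.

There are u′ < u and v′ > v with Pr[x_1 < u′] > 0 and Pr[x_1 > v′] > 0. Fix m ≥ 2 with (m−1)u′ < mu − σ and (m−1)v′ > mv + σ. Then there are constants C and γ > 0, independent of N, such that T_{m−1} lies in each of the intervals

$$[-C,\ mu-\sigma]\qquad\text{and}\qquad[mv+\sigma,\ C]$$

with probability at least γ.

Suppose W ∈ J and σ(N−1) ≥ C. If W ≥ 0 and T_{m−1} lies in the first interval, or W < 0 and T_{m−1} lies in the second, then |W + T_{m−1}| ≤ σ(N−1). The variables W and T_{m−1} are independent, and their sum is distributed as T_{N−1}. Therefore p_{N−1} ≥ γ3^{−m}p_N/2, and (3) gives 𝒦′ = O(1/N). ∎
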